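\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\vPsi}{{\boldsymbol{\Psi}}}
\newcommand{\vSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\vTheta}{{\boldsymbol{\Theta}}}
\newcommand{\vS}{{\boldsymbol{S}}}
\newcommand{\vI}{{\boldsymbol{I}}}
\newcommand{\vA}{{\boldsymbol{A}}}
\newcommand{\vB}{{\boldsymbol{B}}}
\newcommand{\vH}{{\boldsymbol{H}}}
\newcommand{\vx}{{\boldsymbol{x}}}
\newcommand{\vzero}{{\boldsymbol{0}}}

\title{A short proof of existence and uniqueness of the maximum likelihood
estimate in the random covariance model}
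\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random covariance model of Bilgrau, Br\o{}ndum, Eriksen, Dybk\ae{}r and
B\o{}gsted combines several studies into one estimate of a $p\times p$
covariance matrix. Its main theoretical result is that, for fixed degrees of
freedom, the likelihood has a unique maximum in the scale matrix once the
studies together hold $p$ observations. The original proof uses a Hessian
computation, gradient flows and a connectedness argument, and its existence
part applies Jensen's inequality in the wrong direction. We give a short,
elementary and complete proof. Existence follows by placing the observations
on a circle and summing one determinant inequality over the arcs of length
$p$. Uniqueness follows from a classical comparison of two stationary points
through a largest eigenvalue. The proof covers all study sizes and the whole
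range $\nu>p-1$ of degrees of freedom.
\end{abstract}

\section{Introduction}
A single gene expression study often has too few samples to determine a
covariance matrix, which makes it attractive to combine studies. For this
purpose \citet{Bilgrau2018} proposed a hierarchical model in which each study
draws its own covariance matrix from a common inverse Wishart distribution.
The log-likelihood is not concave in the scale matrix of that distribution.
Their main result, Proposition~3, states that it nevertheless has a unique
maximum when the total sample size is at least the dimension $p$.

Their proof has three stages. A case analysis treats the boundary of the
parameter space, a computation shows that the Hessian is negative definite at
stationary points, and a result on basins of attraction of gradient flows is
combined with connectedness to exclude a second stationary point. The first
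stage has a gap, described in Section~\ref{sec:examples}. The gap is easily
closed if every study has at least $p$ samples, but ten of the eleven datasets
in their application have fewer.

We know of no other proof for general study sizes, although special cases and
related problems are well understood. With one observation per study the model
is a multivariate $t$ distribution, treated by \citet{Kent1991}.
\citet{Duembgen2015} and \citet{Ayadi2026} extend that theory to matrix-valued
observations, but their criteria depend on a trace where the present one
depends on a determinant. For studies of equal size with nonsingular scatter
matrices, the estimate is, up to a factor, a log-determinant mean in the sense
of \citet{Chebbi2012}; see also \citet{Sra2016}. The usual modern tool for such
problems is geodesic convexity \citep{Auderset2005,Wiesel2012}. It gives
uniqueness quickly and reduces existence to a condition on all linear
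subspaces, which must then be verified for almost all samples. For the related
Grassmannian likelihood, \citet{Auderset2008} do this by Schubert calculus.

We instead bound the likelihood directly by a function of the eigenvalues of
the scale matrix. This bound is the contribution of the present paper. It
combines two familiar devices: counting arcs on a circle, as in
\citet{Katona1972}, and summing a subadditive log-determinant over a cover, as
in the inequalities of Shearer type \citep{Madiman2010}. For uniqueness we
adapt the classical argument for monotone, strictly subhomogeneous maps
\citep{Krasnoselskii1964}. Comparisons through an extreme eigenvalue have long
been used for scatter estimates \citep{Maronna1976,Tyler1987,Kent1991}, and we
claim no novelty for that idea. None of the cited results is needed in the
proof.

Section~\ref{sec:model} recalls the model and states the result.
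Section~\ref{sec:examples} examines the assumptions, and
Section~\ref{sec:discussion} compares the proof with the earlier approaches.
The proof itself is in Appendix~\ref{sec:proofs}.

\section{The random covariance model}
\label{sec:model}
Consider $k$ independent studies of $p$ features, with sample sizes
$n_1,\dots,n_k\geq1$ and total $n_\bullet=\sum_i n_i$. The observations of
study $i$ are generated by
\begin{align}
\begin{split}\label{eq:model}
  \vSigma_i&\sim\mathcal{W}_p^{-1}(\vPsi,\nu),\\
  \vx_{i1},\dots,\vx_{in_i}\mid\vSigma_i
  &\overset{\text{i.i.d.}}{\sim}\mathcal{N}_p(\vzero,\vSigma_i).
\end{split}
\end{align}
Here $\vPsi$ is positive definite and $\nu>p-1$, as the inverse Wishart
distribution requires.

We write $|\vA|$ for the determinant. For symmetric matrices, $\vA\preceq\vB$
and $\vA\prec\vB$ mean that $\vB-\vA$ is positive semidefinite and positive
definite, respectively. We use freely that $\vzero\prec\vA\preceq\vB$ implies
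$|\vA|\leq|\vB|$ and $\vB^{-1}\preceq\vA^{-1}$, and that
$|\vI+\vA\vB|=|\vI+\vB\vA|$ for all square matrices of the same size.

\subsection{The likelihood and its maximum}
Let $\vS_i=\sum_j\vx_{ij}\vx_{ij}^\top$ be the scatter matrix of study $i$.
Integrating out the $\vSigma_i$ and dropping the terms free of $\vPsi$ gives
the log-likelihood
\begin{align}\label{eq:loglik}
  \ell(\vPsi)=\frac{k\nu}{2}\log|\vPsi|
  -\sum_{i=1}^k\frac{\nu+n_i}{2}\log|\vPsi+\vS_i|,\qquad\vPsi\succ\vzero.
\end{align}
The observations have a joint density, and the determinant of any $p$ of them
is a nonzero polynomial in their coordinates. Almost surely, therefore, any $p$
of them are linearly independent, and so
\begin{align}\label{eq:generic}
  \sum_{i\in J}\vS_i\succ\vzero
  \quad\text{for every }J\subseteq\{1,\dots,k\}
  \text{ with }\sum_{i\in J}n_i\geq p.
\end{align}
This is the only property of the data that we need.

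\begin{restatable}[Existence and uniqueness]{proposition}{mainproposition}
\label{prop:main}
Let $n_\bullet\geq p$ and let the data satisfy \eqref{eq:generic}, as they do
almost surely. Then, for every fixed $\nu>p-1$, the log-likelihood
\eqref{eq:loglik} attains its maximum at exactly one matrix
$\hat{\vPsi}\succ\vzero$, and it has no other stationary point.
\end{restatable}

\noindent This is Proposition~3 of \citet{Bilgrau2018}. There the qualification
``almost surely'' appears in the proof and is left implicit in the statement.
Section~\ref{sec:examples} shows that it cannot be omitted.

\subsection{Stationary points and the EM algorithm}
The derivative of $\log|\vPsi|$ in a symmetric direction $\vH$ is
$\tr(\vPsi^{-1}\vH)$. Hence $\vPsi$ is a stationary point of $\ell$ exactly
when
\begin{align}\label{eq:score}
  k\nu\,\vPsi^{-1}=\sum_{i=1}^k(\nu+n_i)(\vPsi+\vS_i)^{-1},
\end{align}
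that is, when $\vTheta=\vPsi^{-1}$ is a fixed point of
\begin{align}\label{eq:em}
  F(\vTheta)=\sum_{i=1}^k w_i\,(\vTheta^{-1}+\vS_i)^{-1},
  \qquad w_i=\frac{\nu+n_i}{k\nu}.
\end{align}
Each term involves two inversions, so $F$ preserves the order $\preceq$. The
map $F$ is also the EM update of \citet{Bilgrau2018}, and the uniqueness
argument has the following by-product.

\begin{restatable}[Convergence for fixed $\nu$]{corollary}{emcorollary}
\label{cor:em}
Under the assumptions of Proposition~\ref{prop:main}, the iterates
$\vTheta_{(t+1)}=F(\vTheta_{(t)})$ converge to $\hat{\vPsi}^{-1}$ from every
$\vTheta_{(0)}\succ\vzero$.
\end{restatable}

\section{Evaluation of the assumptions}
\label{sec:examples}
The examples in this section are not used in the proof. In both we take
$\vPsi_t=\operatorname{diag}(1,\dots,1,t)$ and let $t\to0^+$.

\subsection{The total sample size}
If $n_\bullet<p$, the observations lie in a hyperplane, and after a rotation
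their last coordinates all vanish. Then
$2\ell(\vPsi_t)=-n_\bullet\log t+O(1)\to\infty$. The condition
$n_\bullet\geq p$ is thus necessary.

\subsection{The condition on the data}
It is not enough that the pooled scatter matrix $\sum_i\vS_i$ be positive
definite. For any $p$ and $\nu>p-1$, take two studies with
\begin{align*}
  n_1=p,\quad\vS_1=\vI,\qquad\qquad
  n_2>\nu,\quad\vS_2=\operatorname{diag}(1,\dots,1,0).
\end{align*}
Then $\vS_1+\vS_2\succ\vzero$, and yet
$2\ell(\vPsi_t)=(\nu-n_2)\log t+O(1)\to\infty$.

The proof of Lemma~1 in the arXiv version of \citet{Bilgrau2018} uses only that
a weighted pooled scatter matrix is positive definite, so it would apply to
this example too. The step that fails bounds $\sum_i a_i\log|\vPsi+\vS_i|$ from
below by $\log|\vPsi+\sum_i a_i\vS_i|$, where the $a_i$ are convex weights.
Concavity of the log-determinant gives the reverse inequality. The conclusion
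of their lemma is nonetheless true almost surely, by Lemma~\ref{lem:bound}
below.

\section{Discussion}
\label{sec:discussion}
The proof consists of one inequality for existence and one for uniqueness. The
first replaces the boundary case analysis of \citet{Bilgrau2018} and closes its
gap. The second replaces the Hessian, the gradient flow, the basins of
attraction and the connectedness argument. Compared with the route through
geodesic convexity, there is no convexity to establish, no limit along
geodesics to compute and no subspace condition to verify. Small and large
studies are treated alike.

The argument also explains why the result holds on the whole parameter range.
Study $i$ meets at most $n_i+p-1$ arcs of length $p$, while it carries the
weight $n_i+\nu$ in the likelihood. The weight exceeds this count precisely
when $\nu>p-1$, which is the condition for the model to be defined.

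Like the original result, Proposition~\ref{prop:main} concerns fixed $\nu$. It
makes no claim about joint maximization over $(\vPsi,\nu)$.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Existence and uniqueness of the maximum}
We first deduce the proposition from two lemmas and then prove the lemmas. The
assumptions of the proposition are in force throughout, and we put
$\delta=\nu-p+1>0$.

\mainproposition*

\begin{proof}[\textbf{Proof of Proposition \ref{prop:main}}]
The function $h$ of Lemma~\ref{lem:bound} is continuous on $(0,\infty)$ and
tends to $\infty$ at both ends, so it is also bounded below. By that lemma, all
$\vPsi$ with $\ell(\vPsi)\geq\ell(\vI)$ therefore lie in one compact set
$\{\vPsi:a\vI\preceq\vPsi\preceq b\vI\}$ with $0<a\leq b<\infty$. Hence the
continuous function $\ell$ attains its maximum. Every maximizer is stationary,
and by Lemma~\ref{lem:unique} there is at most one stationary point.
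\end{proof}

\begin{lemma}\label{lem:bound}
There is an $\varepsilon>0$ such that every $\vPsi\succ\vzero$, with
eigenvalues $\lambda_1,\dots,\lambda_p$, satisfies
\begin{align*}
  -2\ell(\vPsi)\geq\sum_{j=1}^p h(\lambda_j),
  \qquad\text{where }
  h(\lambda)=n_\bullet\log(\lambda+\varepsilon)
  +\delta\log(1+\varepsilon/\lambda).
\end{align*}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:bound}}]
Place the $n_\bullet$ observations around a circle, one study after another.
For $t=1,\dots,n_\bullet$, let $J_t$ be the set of studies that meet the arc of
$p$ consecutive observations starting at position $t$. Study $i$ belongs to
$J_t$ for at most $n_i+p-1$ values of $t$, because the arc must start inside
the study or at one of the $p-1$ preceding positions. As $n_\bullet\geq p$,
each arc holds $p$ distinct observations, so \eqref{eq:generic} provides an
$\varepsilon>0$ with $\varepsilon\vI\preceq\sum_{i\in J_t}\vS_i$ for all $t$.

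Fix $\vPsi$ and put $d(\vA)=\log|\vPsi+\vA|-\log|\vPsi|$ for
$\vA\succeq\vzero$. This function is nonnegative and increasing. It is also
subadditive, since
\begin{align*}
  d(\vA+\vB)-d(\vA)
  &=\log\big|\vI+\vB^{1/2}(\vPsi+\vA)^{-1}\vB^{1/2}\big|\\
  &\leq\log\big|\vI+\vB^{1/2}\vPsi^{-1}\vB^{1/2}\big|=d(\vB).
\end{align*}
Thus $d(\varepsilon\vI)\leq\sum_{i\in J_t}d(\vS_i)$ for every $t$. Sum these
$n_\bullet$ inequalities and add $\delta$ times any one of them. The
coefficient of $d(\vS_i)$ is then at most $n_i+p-1+\delta=\nu+n_i$, so
\begin{align*}
  (n_\bullet+\delta)\,d(\varepsilon\vI)\leq\sum_{i=1}^k(\nu+n_i)\,d(\vS_i)
  =-2\ell(\vPsi)-n_\bullet\log|\vPsi|.
\end{align*}
This is the claim, because
$d(\varepsilon\vI)=\sum_j\log(1+\varepsilon/\lambda_j)$ and
$\log|\vPsi|=\sum_j\log\lambda_j$.
\end{proof}

\begin{lemma}\label{lem:unique}
The log-likelihood \eqref{eq:loglik} has at most one stationary point.
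\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:unique}}]
Let $\vPsi_1$ and $\vPsi_2$ solve \eqref{eq:score}. Multiplying them and all
the $\vS_i$ on both sides by $\vPsi_2^{-1/2}$ preserves \eqref{eq:generic},
\eqref{eq:score} and the order $\preceq$, so we may assume $\vPsi_2=\vI$. Then
$\vI$ and $\vTheta=\vPsi_1^{-1}$ are fixed points of $F$. For any $c>0$,
\begin{align}\label{eq:scaling}
  cF(\vI)-F(c\vI)
  =c\sum_{i=1}^k w_i\big[(\vI+\vS_i)^{-1}-(\vI+c\vS_i)^{-1}\big].
\end{align}
Take $c$ to be the largest eigenvalue of $\vTheta$, and suppose $c>1$.
Diagonalizing $\vS_i$ shows that the $i$th bracket is positive semidefinite
with the same kernel as $\vS_i$. These kernels share no nonzero vector, since
$\sum_i\vS_i\succ\vzero$. Hence \eqref{eq:scaling} is positive definite, and
\begin{align*}
  \vTheta=F(\vTheta)\preceq F(c\vI)\prec cF(\vI)=c\vI,
\end{align*}
which is impossible because $c$ is an eigenvalue of $\vTheta$. So $c\leq1$,
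that is, $\vPsi_2\preceq\vPsi_1$. Exchanging the roles of the two points gives
$\vPsi_1=\vPsi_2$.
\end{proof}

\subsection{Convergence of the EM algorithm}
The corollary follows by the standard squeezing argument for monotone maps.

\emcorollary*

\begin{proof}[\textbf{Proof of Corollary \ref{cor:em}}]
The change of coordinates in Lemma~\ref{lem:unique} carries iterates to
iterates, so we may assume $\hat{\vPsi}=\vI$. Choose $0<a<1<b$ with
$a\vI\preceq\vTheta_{(0)}\preceq b\vI$. By \eqref{eq:scaling},
$a\vI\preceq F(a\vI)$ and $F(b\vI)\preceq b\vI$. Since $F$ preserves order, the
iterates from $a\vI$ increase and stay below $\vI$, while those from $b\vI$
decrease and stay above $\vI$. Both sequences thus converge to positive
definite fixed points, which equal $\vI$ by Lemma~\ref{lem:unique}. The
iterates $\vTheta_{(t)}$ lie between the two sequences and have the same limit.
\end{proof}

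\end{document}
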